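# Sharp Worst-Case Limits of Ranking Treatment Effects Directly

Claude

*Autonomous unpublished manuscript*

## Abstract

Two arguments are made for learning a ranking of treatment effects directly, as *Rank-Learner* (Arno et al., 2026) does: it avoids estimating effect sizes, and one ranking serves every treatment budget. We determine how far each argument goes in the worst case over statistical models. The target population is finite, and learners are unrestricted and may randomize.

First, in every model, some effect estimator is within a factor 1.4046… of a given estimator in worst-case squared error, while its ordering is within the same factor of a given ranker in worst-case AUTOC or Qini regret. No smaller constant holds for all population sizes, and we determine the whole trade-off curve.

Second, serving $K$ budgets with one ranking can cost a factor $\log_2K+O(1)$ relative to the largest minimax regret of the $K$ budget-specific problems, and it never costs more. If the worst-case regrets are averaged over budgets, the sharp factor is exactly the average number of comparisons in binary search. The lower bounds hold at every sample size, in randomized trials constructed for the purpose.

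## 1. Introduction

When a treatment is scarce, a priority list decides who receives it. The list can be obtained by sorting estimates of the conditional average treatment effect (CATE), or it can be learned directly.

**Examples.** *An employment agency may have to publish the expected benefit that justifies each place on its waiting list, so it needs accurate estimates that also rank well. A clinic whose drug supply changes every week needs a list that performs well wherever it is cut.*

Arno et al. (2026) propose *Rank-Learner*, a Neyman-orthogonal method for learning the list directly. They motivate it by two comparisons. Against CATE estimation, they argue that recovering magnitudes is unnecessary work. Against policy learning, they note that a ranking need not be retrained when the budget changes (their Appendix A.1). Their theorems quantify neither comparison.

Comparing convergence rates does not settle the first question, because ranking and estimation have different losses. Ranking may need far fewer samples than estimation, and yet an optimal estimator may rank optimally. Direct ranking has an intrinsic advantage only if estimating well *forces* a learner to rank worse. We measure this conflict exactly, and we do the same for the conflict between budgets.

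Our **contributions**, for finite target populations and unrestricted randomized learners, are:

**(1)** We find the exact worst-case trade-off between estimating and ranking (Theorem 5.2). Conceding a factor $a\in(1,2]$ in squared error limits the advantage of any direct ranker to a factor $1+c_\star/(a-1)$, where $c_\star=0.16369\ldots$. For AUTOC and Qini this is sharp as the population grows. We also give the curve for $a>2$.

**(2)** We find the exact worst-case cost of using one ranking for $K$ budgets when the budgets are averaged. For the worst budget, we find it up to an additive constant (Theorem 6.2).

**(3)** We show that a logarithmic cost already occurs in a trial with binary outcomes and effects of order $n^{-1/2}$ (Proposition 6.3).

The bounds in (2) and (3) apply to every ranker, so no change of loss, architecture or nuisance estimator in *Rank-Learner* avoids them.

## 2. Related work

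**Ranking of treatment effects.** Kamran et al. (2024), Vanderschueren et al. (2024) and Arno et al. (2026) study direct rankers. Yadlowsky et al. (2025) develop the rank-weighted metrics that we use. Casacuberta and Hardt (2026) show that allocation can need fewer samples than estimation. This is compatible with our results, which compare each loss with its own optimum.

**Estimation versus decisions.** Fernández-Loría and Provost (2022) stress that the two goals differ. Bonvini et al. (2023) show that thresholding an optimal CATE estimator is rate-optimal in certain Hölder models. The closest work is Frauen et al. (2025). They prove that the best CATE approximation in a restricted class can give suboptimal decisions, and they propose an objective that balances the two goals. Cone-constrained prediction recovery (arXiv:2612.10859) improves predictions while keeping decisions fixed. Compromises between two risk criteria go back to Hodges and Lehmann (1952).

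**One predictor for many decisions.** Omniprediction (Gopalan et al., 2022) seeks one predictor for many losses. Gibbs and Tibshirani (2025) combine threshold-specific predictors using further labeled data, at an additive statistical cost. Our reduction uses no further data, meets each budget exactly, and has a multiplicative cost. Combining tests by binary search is an old idea (Donoho and Liu, 1991), as are tree-based regret reductions (Beygelzimer et al., 2009). The counting in our matching lower bound is related to linear programming bounds for search trees (Sadeh et al., 2025).

**Research gap.** To our knowledge, no earlier work gives sharp factors, valid over all models, for either comparison.

## 3. Problem setup

**Data.** We observe $n$ independent copies of $(X,T,Y)\sim P$, where $T$ is a binary treatment. A *model* is any set $\mathcal P$ of such laws.

**Identification.** Consistency, positivity and unconfoundedness are assumed, so the CATE $\mathbb E[Y(1)-Y(0)\mid X=x]$ is identified. We fix a target population of $m$ individuals and write $\tau=\tau_P\in\mathbb R^m$ for their CATEs. Ties are allowed.

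**Objective.** The regret of treating a set $A$ is
$$\operatorname{reg}^\tau(A)=\max_{|A'|=|A|}\sum_{x\in A'}\tau_x-\sum_{x\in A}\tau_x .$$
Let $\sigma[k]$ be the set of the first $k$ individuals in a ranking $\sigma$. For weights $\Delta_k\ge0$, the ranking regret is
$$\operatorname{Reg}^\tau(\sigma)=\sum_{k=1}^{m-1}\Delta_k\operatorname{reg}^\tau(\sigma[k])=V(\tau)-\langle w_\sigma,\tau\rangle,$$
where $w_\sigma=\sum_k\Delta_k\mathbf 1_{\sigma[k]}$ and $V(\tau)=\max_\sigma\langle w_\sigma,\tau\rangle$.

The area under the targeting operator curve (AUTOC) has $\Delta_k=1/(mk)$, and the Qini coefficient has $\Delta_k=1/m^2$. We call a family of weights *diffuse* if all $\Delta_k>0$ and $\max_k\Delta_k/\sum_k\Delta_k\to0$ as $m\to\infty$. Both examples are diffuse.

**Learners.** All learners may randomize.

- An *estimator* outputs $f\in\mathbb R^m$ and has loss $\|f-\tau\|^2$.
- A *ranker* outputs a ranking.
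- A *policy learner* for budget $k$ outputs a set of size $k$.
- An *estimate-then-rank learner* outputs a *sorted pair* $(f,\sigma)$, meaning that $\sigma$ lists the individuals in nonincreasing order of $f$.

The *worst-case* error or regret of a learner is the supremum over $P\in\mathcal P$ of its expected loss.

## 4. Principles of the lower bounds

Our extremal examples are trials in which the data either identify the truth or narrow it to two candidates, except on a negligible event. The pairs of candidates form a graph.

**Lemma 4.1 (Pair models).** *Take a finite simple graph. Give each vertex $v$ a vector $\tau_v\in\mathbb R^m$ and a weight $\pi_v>0$, and give each edge $e$ a weight $\omega_e>0$. For every $\delta>0$ there is $C>0$ such that, for every $n$, the following holds.*

*There are randomized trials $P_v$ with propensity $1/2$, finitely many outcome values and CATE $\tau_v$. There are also disjoint sets of samples $\Omega_e$, $\Omega_v$ and $\Omega_\varnothing$ such that, under $P_v^n$:*

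1. *For $e\ni v$, the set $\Omega_e$ has probability $C\pi_v\omega_e$. The conditional law on $\Omega_e$ is the same for both endpoints of $e$.*
2. *The set $\Omega_\varnothing$ has probability $C\pi_v\delta$.*
3. *All remaining probability lies on $\Omega_v$.*

*Proof.* See Appendix A.

**How the lemma is used.** We measure risks in units of $C$. Every learner has risk at $v$ at least
$$\pi_v\sum_{e\ni v}\omega_e\,\mathbb E[\text{loss at }\tau_v\mid\Omega_e].\tag{1}$$
Conversely, prescribe an answer on each edge, answer exactly on $\Omega_v$, and give a fixed answer on $\Omega_\varnothing$. This learner has risk (1) plus $O(\delta)$.

## 5. Direct ranking versus estimation

**Motivation.** Suppose that we hold an estimate $t$, say from the DR-learner, and a ranking $g$, say from *Rank-Learner*. They may disagree. We want one vector that is nearly as accurate as $t$ and whose order is nearly as good as $g$. The answer is governed by
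$$I(r)=\int_0^1\Big(\frac{u}{r+u}\Big)^2du,\qquad c_\star=\max_{r>0}\frac{rI(r)}{1-I(r)}=0.16369\ldots$$

**Theorem 5.1 (Merging an estimate with a ranking).** *Let $\alpha\ge1$ and $\beta,\gamma>0$ satisfy*
$$\beta\gamma\ge\frac{r}{1/I(r)-1/\alpha}\quad\text{for all }r>0.\tag{2}$$
*There is a measurable randomized map from $(t,g)$ to sorted pairs $(f,\sigma)$ such that, for every $\tau\in\mathbb R^m$,*
$$\begin{aligned}\mathbb E\|f-\tau\|^2&\le\alpha\|t-\tau\|^2+\beta\operatorname{Reg}^\tau(g),\\ \mathbb E\operatorname{Reg}^\tau(\sigma)&\le\operatorname{Reg}^\tau(g)+\gamma\|t-\tau\|^2.\end{aligned}$$

*Proof.* See Appendix B.

For $\alpha=1$, condition (2) reads $\beta\gamma\ge c_\star$. The map does not look at the data again. Any guarantees for its two inputs, including bounds in terms of nuisance error, therefore pass through these inequalities.

To state the resulting trade-off, define for $a>1$
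$$B(a)=\sup_{r>0}\ \min_{1\le\alpha<a}\ \frac{r}{(a-\alpha)\,(1/I(r)-1/\alpha)}.\tag{3}$$

**Theorem 5.2 (Exact trade-off).** *Call $(M,R)\in(0,\infty)^2$ separately attainable in a model if some estimator has worst-case error at most $M$ and some ranker has worst-case regret at most $R$. Fix $a>1$.*

*(i) In every model and for all weights, if $(M,R)$ is separately attainable, then some estimate-then-rank learner has worst-case error at most $aM$ and worst-case regret at most $(1+B(a))R$.*

*(ii) Let the weights be diffuse and let $b<1+B(a)$. For all large $m$ and every $n$, there is a finite model of randomized trials, with a separately attainable pair $(M,R)$, in which no estimate-then-rank learner attains both $aM$ and $bR$.*

*(iii) We have $0<B(a)\le c_\star/(a-1)$, with equality on the right when $a\le2$.*

*Proof.* See Appendix C.

**Interpretation.** The two factors are equal at $a=1+\sqrt{c_\star}=1.4046\ldots$. The decimals are numerical evaluations; Appendix C shows by hand that this constant lies in $(1.404,\sqrt2\,]$. Thus no model forces a choice between the optimal *rate* for estimation and the optimal *rate* for ranking.

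Exact optimality is different. Since $B(a)\to\infty$ as $a\downarrow1$, every exactly minimax estimator can rank worse than a direct ranker by an arbitrarily large factor. In this sense the motivation of Arno et al. is correct. Since $B(a)>0$ for all $a$, insisting on an exactly minimax ranking can likewise cost an arbitrarily large factor in squared error.

**Intuition for the constant.** Suppose that the data leave two candidates, with estimation error at stake under $\tau^0$ and ranking regret at stake under $\tau^1$. The learner can compromise by reporting $(r\tau^0+U\tau^1)/(r+U)$, with $U$ uniform on $[0,1]$. This has squared error $I(r)\|\tau^1-\tau^0\|^2$ under $\tau^0$. The lower bound moves one individual through a large population whose effects are spaced so that no other compromise does better.

## 6. One ranking versus one policy per budget

**Motivation.** Fix budgets $1\le k_1<\dots<k_K\le m-1$. The optimal treated sets can be chosen nested, but good *learned* sets $A_1,\dots,A_K$ need not be nested. A ranking forces them to be.

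**A binary search ranker.** Take a binary search tree on $\{1,\dots,K\}$. Each individual starts at the root. At node $j$, the individual moves left if it belongs to $A_j$ and right otherwise. It ends in one of the $K+1$ gaps between or beyond the keys. Rank the individuals by their gaps from left to right, breaking ties arbitrarily.

**Theorem 6.1 (Merging policies).** *Let $|A_j|=k_j$, and let $\operatorname{path}(j)$ consist of $j$ and its ancestors. The resulting ranking $\sigma$ satisfies, for all $\tau$ and $j$,*
$$\operatorname{reg}^\tau(\sigma[k_j])\le\sum_{i\in\operatorname{path}(j)}\operatorname{reg}^\tau(A_i).$$

*Proof.* See Appendix D.1.

The maximal and average numbers of comparisons in a successful binary search are
$$L(K)=\lceil\log_2(K+1)\rceil,\qquad D(K)=\frac1K\sum_{j=1}^K\lceil\log_2(j+1)\rceil .$$
Since $K!\ge(K/\mathrm e)^K$, we have $\log_2K-2<D(K)\le L(K)$. For a ranker $\hat\sigma$, write
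$$\mathcal R_j(\hat\sigma)=\sup_{P\in\mathcal P}\mathbb E_P\operatorname{reg}^{\tau_P}(\hat\sigma[k_j]).$$

**Theorem 6.2 (Exact cost of a single ranking).**

*(i) In any model, suppose that each of the $K$ budgets has a policy learner with worst-case regret at most $R$. Then some ranker satisfies*
$$\frac1K\sum_j\mathcal R_j\le D(K)\,R\qquad\text{and}\qquad\max_j\mathcal R_j\le L(K)\,R.$$
*If the policy learners have individual bounds $R_j>0$, some ranker satisfies $\mathcal R_j\le4L(K)R_j$ for every $j$.*

*(ii) For all $m$, all budgets, every $n$ and every $\varepsilon>0$, there is a finite model of randomized trials in which the hypothesis of (i) holds for some $R>0$, and every ranker satisfies*
$$\frac1K\sum_j\mathcal R_j\ge(D(K)-\varepsilon)\,R.$$

*Proof.* See Appendix D.2.

The logarithm does not depend on the special outcome laws of Lemma 4.1.

**Proposition 6.3 (Binary outcomes).** *Let $K=2^J$ with $J\ge1$, let $m=3K-1$, and let $\lambda=1/(4\sqrt n)$. There are sets $S_1,\dots,S_K$ of strictly increasing sizes $k_j$ with the following property. Consider the $K$ trials in which $X$ is uniform on the $m$ individuals, $T$ is an independent fair coin, and*
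$$Y\mid X,T\sim\operatorname{Bernoulli}\big(\tfrac12+\lambda T\mathbf 1_{S_j}(X)\big).$$
*Each budget $k_j$ has a policy with worst-case regret at most $\lambda$, but every ranker has $K^{-1}\sum_j\mathcal R_j\ge(\lambda/8)\log_2K$.*

*Proof.* See Appendix D.3.

**Why AUTOC does not reveal this cost.** For any sets with $|A_k|=k$, the vector $w=\sum_k\Delta_k\mathbf 1_{A_k}$ satisfies $\langle w,\tau\rangle\le V(\tau)$ for all $\tau$. By separation, it is a convex combination of the vectors $w_\sigma$. Some randomized ranking therefore has expected regret exactly $\sum_k\Delta_k\operatorname{reg}^\tau(A_k)$ for every $\tau$. Nesting is free for any one fixed weighted metric. The cost appears when each budget needs its own guarantee.

## 7. Conclusion

In the worst case over models, ranking is compatible with estimation up to a sharp constant factor. It is compatible with budget-specific policy learning only up to the cost of binary search.

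These results have limits. Theorem 5.1 is an existence result that takes a ranker as input. It does not say that sorting a particular estimator works well, and it does not respect a prescribed function class. The lower bounds use constructed models, so the factors may be smaller in a given application.

## Appendix A. Construction of the pair models

*Proof of Lemma 4.1.* Choose $C$ so that $C\delta\pi_v\prod_{e\ni v}(1+\omega_e/\delta)<1$ for every $v$. Put
$$b_v=(C\delta\pi_v)^{1/n},\qquad p_e=(1+\omega_e/\delta)^{1/n}-1.$$
Let $X$ be uniform on the $m$ individuals and let $T$ be an independent fair coin. Under $P_v$, draw an independent label $Z$. It is blank with probability $b_v$, equals the edge $e\ni v$ with probability $b_vp_e$, and equals $v$ with the remaining probability $q_v$. We have $q_v>0$, because
$$b_v\Big(1+\sum_{e\ni v}p_e\Big)\le b_v\prod_{e\ni v}(1+p_e)<1.$$
Set
$$Y(0)=\operatorname{code}(Z),\qquad Y(1)=Y(0)+\mathbf 1\{Z=v\}\,\tau_v(X)/q_v .$$
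The codes are real numbers, common to all the trials and spaced so widely that $Y$ determines $Z$. The CATE is $\tau_v$.

Let $\Omega_\varnothing$ be the event that all labels are blank. Its probability is $b_v^n=C\pi_v\delta$.

Let $\Omega_e$ be the event that $e$ occurs and that every label is $e$ or blank. For $e\ni v$, its probability is $b_v^n((1+p_e)^n-1)=C\pi_v\omega_e$. Each sample in $\Omega_e$ has probability $b_v^n$ times a factor that does not depend on the endpoint $v$, so the conditional laws agree.

Any other possible sample contains the label $v$ or two distinct edges at $v$. In both cases it determines $v$. These samples form $\Omega_v$. ∎

## Appendix B. Proof of the merging theorem

We use two standard results.

- **Sion (1958).** Let a function on a product of two convex sets, one of them compact, be continuous in each argument, quasi-concave in the first and quasi-convex in the second. Then the supremum over the first argument and the infimum over the second commute.
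- **Brown and Purves (1973, Theorem 1).** A Borel subset of a product of Polish spaces whose sections are nonempty and $\sigma$-compact admits a Borel selection.

*Proof of Theorem 5.1.* Fix $(t,g)$. For a sorted pair $(f,\sigma)$, define
$$\begin{aligned}\Psi_0(\tau)&=\|f-\tau\|^2-\alpha\|t-\tau\|^2-\beta\operatorname{Reg}^\tau(g),\\ \Psi_1(\tau)&=\langle w_g-w_\sigma,\tau\rangle-\gamma\|t-\tau\|^2.\end{aligned}$$
Both are concave in $\tau$, since $\alpha\ge1$ and $V$ is convex. We need a law on sorted pairs with $\mathbb E\Psi_i(\tau)\le0$ for all $i$ and $\tau$.

**Two candidates.** Fix $\tau^0,\tau^1$ and $\mu>0$. Put $r=\beta/\mu$, draw $U$ uniformly from $[0,1]$, and let $\sigma$ sort
$$f=\frac{r\tau^0+U\tau^1}{r+U}.$$
Condition (2) says that $1/\alpha+1/(\mu\gamma)\le1/I(r)$. The triangle and Cauchy–Schwarz inequalities therefore give
$$\mathbb E\|f-\tau^0\|^2=I(r)\|\tau^1-\tau^0\|^2\le\alpha\|t-\tau^0\|^2+\mu\gamma\|t-\tau^1\|^2.\tag{4}$$
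The function $u\mapsto V(r\tau^0+u\tau^1)$ is piecewise linear. Almost surely, its derivative at $u=U$ is $\langle w_\sigma,\tau^1\rangle$. Hence
$$\mathbb E\langle w_\sigma,\tau^1\rangle=V(r\tau^0+\tau^1)-rV(\tau^0)\ge\langle w_g,\tau^1\rangle-r\operatorname{Reg}^{\tau^0}(g).\tag{5}$$
Combining (4) with $\mu$ times (5) yields
$$\mathbb E\big[\Psi_0(\tau^0)+\mu\Psi_1(\tau^1)\big]\le0.\tag{6}$$

**Finitely many constraints.** Let $F\subset\mathbb R^m$ be finite. In a zero-sum game, the learner picks a law on the compact set of sorted pairs with $f\in\operatorname{conv}F$. The opponent picks a law on the pairs $(i,\tau)\in\{0,1\}\times F$ and receives $\mathbb E\Psi_i(\tau)$.

By concavity, the opponent's payoff is at most $\mathbb E[p\Psi_0(\tau^0)+(1-p)\Psi_1(\tau^1)]$. Here $p$ is the probability of $i=0$, and $\tau^i\in\operatorname{conv}F$ is the conditional mean given $i$. If $0<p<1$, the learner makes this nonpositive by (6). If $p=1$ or $p=0$, it takes $f=\tau^0$ or $f=\tau^1$, respectively. By Sion's theorem, one law satisfies all the constraints with $\tau\in F$.

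**All constraints.** Each $\Psi_i(\tau)$ is continuous and bounded below in $(f,\sigma)$. Each constraint therefore defines a weakly closed set of laws on the closed set of sorted pairs. The constraint $\mathbb E\Psi_0(0)\le0$ reads $\mathbb E\|f\|^2\le\alpha\|t\|^2$, so it defines a weakly compact set. By the finite intersection property, some law satisfies all the constraints.

Finally, the set of triples $(t,g,\text{law})$ that satisfy all the constraints is closed and has nonempty compact sections. The selection theorem gives a measurable choice. ∎

## Appendix C. Proof of the exact trade-off

### C.1 The function $B$

Put $s=1/(1+r)$. The variable $U/(r+U)$ exceeds $u\in[0,s]$ with probability $1-ru/(1-u)$. Thus
$$I(r)=s^2-rG,\qquad G=\int_0^s\frac{2u^2}{1-u}\,du.\tag{7}$$
For $\alpha\in[1,a]$, let
$$\Phi(\alpha,r)=\frac{(a-\alpha)(1/I(r)-1/\alpha)}{r},$$
so that $1/B(a)=\inf_r\max_\alpha\Phi$. The function $\Phi$ is concave in $\alpha$, with maximizer
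$$\alpha(r)=\max\{1,\sqrt{aI(r)}\}<a.\tag{8}$$

*Proof of Theorem 5.2(iii).* Positivity is clear, and taking $\alpha=1$ in (3) gives the upper bound. Direct integration gives
$$\frac{rI(r)}{1-I(r)}=\frac1{\Lambda(r)}-r,\qquad\Lambda(r)=2\ln(1+1/r)-\frac1{1+r}.$$
This function tends to zero as $r\to0$. It also tends to zero as $r\to\infty$, because $I(r)\le1/(3r^2)$. It therefore has a maximizer $r_\star$, and its value at $r=1/5$ shows that $c_\star>0.1636$.

At $r_\star$, stationarity gives $\Lambda^2=-\Lambda'=(2+r)/(r(1+r)^2)$. With $p=\sqrt{r_\star/(2+r_\star)}$, this becomes
$$c_\star=\frac{p(1-p)}{1+p}\le(\sqrt2-1)^2.$$
The middle expression increases on $[0,\sqrt2-1]$ and is below $0.162$ at $p=0.3$. Hence $p>0.3$, and $r_\star=2p^2/(1-p^2)>0.19>c_\star$.

It follows that $I(r_\star)<1/2$. For $a\le2$, (8) then gives $\alpha(r_\star)=1$, so $B(a)\ge c_\star/(a-1)$. ∎

**Lemma C.1.** *For each $\alpha\in[1,a]$, the function $\Phi(\alpha,\cdot)$ is quasi-convex.*

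*Proof.* Differentiating (7) in $r$ gives $I'=-G$ and $I''=2s^4/(1-s)$. Thus $(1/I)''$ has the sign of
$$2I'^2-II''=2\Big(G^2+s^3G-\frac{s^6}{1-s}\Big).$$
This is the sign of $q(s)=G-s^3\varphi$, where $\varphi>0$ solves $\varphi^2+\varphi=1/(1-s)$. We have $q(0)=0$ and
$$q'(s)=\frac{s^2\varphi^3(2-\varphi)}{2\varphi+1}.$$
Since $\varphi$ increases with $s$ from a value below $2$, the function $q$ is initially positive and changes sign at most once. As a function of $r$, the derivative $(1/I)'$ therefore first decreases and then increases.

The case $\alpha=a$ is trivial. For $\alpha<a$, a sublevel set of $\Phi(\alpha,\cdot)$ has the form $\{h\le0\}$, where $h(r)=1/I(r)-1/\alpha-cr$ for some constant $c$. Note that $h(0+)\ge0$.

Suppose that $r_1<r_2<r_3$ satisfy $h(r_1)\le0<h(r_2)$ and $h(r_3)\le0$. By the mean value theorem, $h'$ is nonpositive, positive and negative at three successive points. This is impossible for a function that first decreases and then increases. ∎

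### C.2 Upper bound

*Proof of Theorem 5.2(i).* By Lemma C.1 and Sion's theorem, some $\alpha\in[1,a]$ has $\inf_r\Phi(\alpha,r)=1/B(a)>0$. In particular, $\alpha<a$. The choices
$$\beta=(a-\alpha)M/R,\qquad\gamma=B(a)R/M$$
then satisfy (2). Apply Theorem 5.1 to the outputs of the given estimator and ranker, and take expectations. The error is at most $\alpha M+\beta R=aM$. The regret is at most $R+\gamma M=(1+B(a))R$. ∎

### C.3 Lower bound

*Proof of Theorem 5.2(ii).*

**Parameters.** For $r>0$, take $\alpha$ from (8) and put
$$I=I(r),\qquad\theta=I/\alpha,\qquad\rho=\frac{I}{(a-\alpha)(1-\theta)},\qquad M_0=\rho(1-\theta)^2.$$
The inner minimum in (3) equals $r\rho$. Fix $r$ with $b-1<r\rho$. We have
$$M_0\ge\theta^2,\qquad\theta^2+(a-1)M_0=I.\tag{9}$$
Indeed, if $aI\le1$, then $\theta=I$ and $M_0=I(1-I)/(a-1)$. Otherwise $I=a\theta^2$, $\alpha=a\theta$ and $M_0=\theta^2$.

**Population.** Let $\nu$ have density $2u/(1-u)$ on $[0,s]$. Rescale the weights so that $\sum_k\Delta_k=\nu([0,s])$; this does not affect the claim. Then $\epsilon=\max_k\Delta_k\to0$. All limits below are as $m\to\infty$ and do not depend on $n$.

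Define $z_1>\dots>z_{m-1}$ by $\nu([z_k,s])=\Delta_1+\dots+\Delta_k$. If necessary, increase $z_2$ so that $d=z_1-z_2\in(0,\epsilon\Delta_2]$. The distribution functions of $\nu$ and of the measure with mass $\Delta_k$ at each $z_k$ differ by at most $2\epsilon$. Their integrals of $u$ and of $1-u$ over any interval therefore differ by $O(\epsilon)$.

Put
$$\tau^0=(0,z),\qquad\tau^1=(1,z),\qquad t=(\theta,z),$$
and let $g$ sort $\tau^1$. Then $\operatorname{Reg}^{\tau^1}(g)=0$, and
$$G_m:=\operatorname{Reg}^{\tau^0}(g)=\sum_k\Delta_kz_k\to G.$$

**Every sorted pair pays.** We claim that, uniformly over sorted pairs,
$$\|f-\tau^0\|^2+\operatorname{Reg}^{\tau^1}(\sigma)\ge s^2-o(1).\tag{10}$$
We may assume that $\|f-\tau^0\|\le1$. Put $\eta=\epsilon^{1/3}$. Let $N\le\eta^{-2}$ be the number of coordinates where $f$ and $\tau^0$ differ by more than $\eta$, and let $j=\#\{k:z_k>f_1+\eta\}$.

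At least $j-N$ individuals precede individual 1 in $\sigma$. For $k\le j-N$, the set $\sigma[k]$ therefore omits individual 1, and $\operatorname{reg}^{\tau^1}(\sigma[k])\ge1-z_k$. Hence
$$\begin{aligned}\operatorname{Reg}^{\tau^1}(\sigma)&\ge\sum_{k\le j}\Delta_k(1-z_k)-N\epsilon\\&\ge\int_0^s2u\,\mathbf 1\{u>f_1+\eta\}\,du-o(1)\ \ge\ s^2-f_1^2-o(1).\end{aligned}$$
Since $\|f-\tau^0\|^2\ge f_1^2$, this proves (10).

**The model.** Apply Lemma 4.1 to the eight vertices $(i,\zeta,\xi)\in\{0,1\}\times\{\pm1\}^2$. The CATE at a vertex is $\tau^i+\zeta m^{-1/2}\mathbf 1$, with the coordinates carrying $z_1$ and $z_2$ exchanged when $\xi=-1$. Put $\pi=1$ when $i=0$ and $\pi=\rho$ when $i=1$. There are three kinds of edges.

- *Main edges* flip $i$ and have weight 1. Inequality (10) holds on each of them, since it is invariant under common shifts and permutations.
- *Shift edges* flip $\zeta$ when $i=0$. They have weight $M_0-\theta^2$ and are omitted if this is zero. Their endpoints have the same order and are at distance 2. Any estimate has error at least 1 on average over the two endpoints, and the midpoint has error 1 at each.
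- *Swap edges* flip $\xi$ when $i=1$. They have weight $2G_m/(\rho\Delta_2d)$. Any set of size 2 has regrets summing to at least $d$ at the two endpoints, so any ranking has average regret at least $\Delta_2d/2$. A fair coin between the two optimal rankings attains this at each endpoint. The midpoint has error $d^2/2$.

**Separate learners.** On main edges, use the corresponding shifted and permuted copies of $t$ and $g$. On the other edges, use the midpoints and the rankings just described. Take $\delta$ small enough, depending on $m$, that its contribution is $o(1)$. Apart from that contribution, (1) gives these risks:

| | Estimator | Ranker |
|---|---|---|
| $i=0$ | $\theta^2+(M_0-\theta^2)$ | $G_m$ |
| $i=1$ | $M_0+G_md/\Delta_2$ | $G_m$ |

Thus a pair $M=M_0+o(1)$, $R=G+o(1)$ is separately attainable.

**A joint learner.** Suppose that an estimate-then-rank learner attains $aM$ and $bR$. Average over the four main edges. Let $E_0$ be its average conditional error at the endpoints with $i=0$, and let $E_1$ be its average conditional regret at the endpoints with $i=1$. Averaging (1) over each group of four vertices gives
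$$E_0+M_0-\theta^2\le aM_0+o(1),\qquad\rho E_1+G\le bG+o(1).$$
By (9) and (10),
$$s^2-o(1)\le E_0+E_1\le I+\frac{b-1}{\rho}\,G+o(1).$$
But $s^2=I+rG$ by (7), and $b-1<r\rho$. This is a contradiction for all large $m$. ∎

## Appendix D. Proofs for multiple budgets

### D.1 The binary search ranker

*Proof of Theorem 6.1.* We have $\operatorname{reg}^\tau(A)=\int\operatorname{reg}^{\mathbf 1\{\tau>u\}}(A)\,du$, so it suffices to treat $\tau=\mathbf 1_S$. In that case $\operatorname{reg}(A)=|A\setminus S|$ if $|A|\le|S|$, and $\operatorname{reg}(A)=|S\setminus A|$ if $|A|\ge|S|$.

Write $H_j=\sigma[k_j]$ and use induction on the depth of $j$. Taking complements and reflecting the tree preserves the claim, so we may assume that $k_j\le|S|$.

Suppose first that an ancestor $i>j$ has $k_i\le|S|$. Then
$$\operatorname{reg}(H_j)=|H_j\setminus S|\le|H_i\setminus S|=\operatorname{reg}(H_i),$$
and the induction hypothesis applies.

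Otherwise, every $i\in\operatorname{path}(j)$ has $\operatorname{reg}(A_i)=|A_i\setminus S|$ if $i\le j$, and $\operatorname{reg}(A_i)=|S\setminus A_i|$ if $i>j$. Let $Q$ be the set of individuals who end to the left of key $j$. Looking at the last node of $\operatorname{path}(j)$ that an individual visits, we obtain
$$\bigcap_{i\in\operatorname{path}(j),\,i\ge j}A_i\ \subseteq\ Q\ \subseteq\bigcup_{i\in\operatorname{path}(j),\,i\le j}A_i.$$
Both $Q$ and $H_j$ are initial segments of $\sigma$, so one contains the other. If $H_j\subseteq Q$, the right inclusion gives
$$\operatorname{reg}(H_j)\le\sum_{i\in\operatorname{path}(j),\,i\le j}|A_i\setminus S|.$$
If $Q\subseteq H_j$, the left inclusion gives
$$\operatorname{reg}(H_j)\le k_j-|Q\cap S|\le k_j-|A_j\cap S|+\sum_{i\in\operatorname{path}(j),\,i>j}|S\setminus A_i|.$$
Both bounds are at most the claimed sum. ∎

### D.2 The exact cost

*Proof of Theorem 6.2(i).* Use a tree in which every level except possibly the last is full. Its paths have average size $D(K)$ and maximal size $L(K)$. Take expectations in Theorem 6.1.

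For individual bounds, group the keys by $c_j=\lceil\log_2R_j\rceil$ and insert the groups in increasing order. Within each gap left by earlier groups, insert the new keys as a balanced subtree. The path to $j$ then contains at most $L(K)$ keys from each group $c\le c_j$, and none from later groups. Its bounds sum to at most $L(K)2^{c_j+1}\le4L(K)R_j$. ∎

*Proof of Theorem 6.2(ii).*

**The model.** The vertices are all sets $S$ whose size is one of the budgets. Put $\tau_S=\mathbf 1_S$ and $\pi_S=\binom m{|S|}$.

A *type* is a pair $1\le i\le j\le K$ with $j-i=2^\ell-1$ for some integer $\ell\ge0$. The number of types is
$$\sum_{\ell\ge0}(K-2^\ell+1)_+=\sum_{j=1}^K\#\{\ell\ge0:2^\ell\le j\}=K\,D(K).$$
The edges of type $(i,j)$ are the pairs $\{S,S'\}$ with $|S|=k_i$, $|S'|=k_j$ and $|S\setminus S'|=1$. Such edges exist because $k_i\ge1$ and $k_j<m$. Give the edges of each type equal weights summing to one, and apply Lemma 4.1.

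By permutation symmetry, at a vertex $S$ of size $k_i$ or $k_j$,
$$\pi_S\sum_{e\ni S\text{ of type }(i,j)}\omega_e=\begin{cases}1,&i<j,\\2,&i=j.\end{cases}\tag{11}$$

**Rankers.** On an edge of type $(i,j)$, every ranking satisfies
$$\operatorname{reg}^{\mathbf 1_S}(\sigma[k_i])+\operatorname{reg}^{\mathbf 1_{S'}}(\sigma[k_j])=|S\setminus\sigma[k_i]|+|\sigma[k_j]\setminus S'|\ge1.$$
Indeed, the element of $S\setminus S'$ is either outside $\sigma[k_i]$ or inside $\sigma[k_j]$. Bound $\mathcal R_j$ from below by the average risk over the vertices of size $k_j$. This averaging cancels $\pi_S$ in (1), so
$$\sum_j\mathcal R_j\ge\sum_e\omega_e=K\,D(K).$$

**Policy learners.** On the same edge, choose a set $A$ of size $k_h$ as follows. When $i<j$, the difference $j-i$ is odd, so no index is equidistant from $i$ and $j$.

| Position of $h$ | Choice | Regret at $S$ | Regret at $S'$ |
|---|---|---|---|
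| $h<i$ | $A\subseteq S\cap S'$ | 0 | 0 |
| $h>j$ | $A\supseteq S\cup S'$ | 0 | 0 |
| in $[i,j]$, nearer to $i$ | $S\subseteq A\subseteq S\cup S'$ | 0 | 1 |
| in $[i,j]$, nearer to $j$ | $S\cap S'\subseteq A\subseteq S'$ | 1 | 0 |
| $h=i=j$ | $S$ or $S'$ by a fair coin | 1/2 | 1/2 |

Suppose that the true set has size $k_p$. If $h=p$, regret arises only on type $(p,p)$, and (11) gives a total of 1.

If $h\ne p$, regret arises only on a type that extends from $p$ towards $h$ and has $2^{\ell-1}\le|h-p|\le2^\ell-1$. There is at most one such type, so the total is again at most 1.

Every budget thus has worst-case regret at most $R=1+O(\delta)$. Taking $\delta$ small proves the claim. ∎

### D.3 Binary outcomes

*Proof of Proposition 6.3.* Take a perfect binary tree with leaves $1,\dots,K$. Attach one individual to each internal node and two to each leaf. Let $S_j$ contain

- the individuals at nodes all of whose leaves are smaller than $j$, and
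- the individuals at those ancestors of leaf $j$ that have $j$ in their left subtree.

For $i<j$, the set $S_i\setminus S_j$ consists of the individual at the lowest common ancestor of $i$ and $j$. The set $S_j\setminus S_i$ contains both individuals at leaf $i$. The sizes therefore increase strictly, and they lie between $1$ and $m-1$. Moreover, treating $S_j$ has regret at most $\lambda$ under each of the $K$ trials.

Let $P_j$ denote the $j$th trial. All success probabilities lie in $[1/2,3/4]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\operatorname{KL}(P_i^n\,\|\,P_j^n)\le n\cdot\frac12\cdot\frac{16\lambda^2}{3}=\frac16.$$
By Pinsker's inequality, the total variation distance is below $1/2$.

For each internal node $x$, match the leaves $i$ of its left subtree bijectively with the leaves $j$ of its right subtree. Then $x\in S_i\setminus S_j$. Since $\hat\sigma[k_i]\subseteq\hat\sigma[k_j]$,
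$$P_i^n(x\notin\hat\sigma[k_i])+P_j^n(x\in\hat\sigma[k_j])\ge\tfrac12.$$
There are $JK/2$ such matched pairs, so
$$\sum_j\mathbb E_{P_j}\big|\hat\sigma[k_j]\,\triangle\,S_j\big|\ge JK/4.$$
Under $P_j$, the regret at budget $k_j$ is $\lambda/2$ times the size of this symmetric difference. Hence $K^{-1}\sum_j\mathcal R_j\ge\lambda J/8$. ∎
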